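# Propositional Forgetting: Telling Small DNNF and CNF Results from Exponential Ones Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting serves as a compilation step only when its result is small. We ask whether a small result, when there is one, can be found with the help of a SAT oracle. If nothing is forgotten, it can: a randomized algorithm turns a CNF formula into a nearly smallest DNNF in expected time polynomial in the sizes of the input and of the smallest DNNF. We prove that forgetting logarithmically many variables makes this impossible, unless the polynomial hierarchy collapses. For a CNF formula of size $N$ and at most $\log N$ variables to forget, it is $\Sigma_2^p$-hard to distinguish results that have a DNNF of size $N$ from results that need size $2^{N^\delta}$, for some constant $\delta>0$. The same holds for CNF and DNF results. We also obtain an optimal inapproximability bound for two-level minimization: for every $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish CNF formulas of size $N$ that have an equivalent CNF of size $N^\varepsilon$ from those that need $N^{1-\varepsilon}$ clauses.

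## 1. Introduction

We explain the question, delimit it, and then state our answers.

### 1.1 Motivations

Lang, Liberatore and Marquis (2003) proposed to treat forgetting as a kind of compilation. The part of a knowledge base that concerns the future queries is extracted once, and the queries are answered from the extract. They also showed that, under a standard assumption, the extract is sometimes superpolynomially large. Their case for forgetting therefore rests on the instances where it is small, and they point to Decomposable Negation Normal Form (DNNF) as a suitable target language.

This leaves open whether the favourable instances can be exploited. A small result may exist while every available procedure produces a huge one. Polynomial time is too much to ask, since compilation decides satisfiability. But SAT solvers are the usual tool of off-line processing, and they suffice for the formula-variable and formula-literal independence tests of Lang et al. So we ask: *given a SAT oracle, can one forget in time polynomial in the size of the input and of the smallest result?*

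### 1.2 Scope of the Paper

When arbitrary variables are forgotten, even the validity of the result is $\Pi_2^p$-complete (Lang et al., 2003, proof of Proposition 24). We exclude this source of difficulty and consider two mild forms of forgetting.

1. *Forgetting a few variables.* At most $\log|\Sigma|$ variables are removed from a CNF formula $\Sigma$. An example is forgetting which of several operating modes a system is in.

2. *Forgetting gate variables.* The formula $\Sigma$ is the Tseitin encoding of a circuit, and the variables introduced by the encoding are removed.

In both cases a polynomial-size circuit for the result is at hand. One call to a SAT solver then tells whether a proposed result is correct, or whether the result depends on a given literal. Only the search for a small representation can be harder.

### 1.3 Contribution and Organization of the Paper

Section 2 fixes notation. Section 3 shows that a SAT oracle suffices for nearly optimal DNNF compilation when a bounded number of variables is forgotten. Section 4 builds a formula in which the witness of an $\exists\forall$ sentence is hidden as a short implicant.

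Section 5 contains our main result, Proposition 6. With logarithmically many forgotten variables, it is $\Sigma_2^p$-hard to tell whether the result has a DNNF no larger than $\Sigma$ or needs size $2^{|\Sigma|^\delta}$. With gate variables, this extends to languages that have a fixed variable order.

Section 6 treats CNF results. Forgetting $k$ variables by brute force yields at most $|\Sigma|^{2^k}$ clauses. We show that it is $\Sigma_2^p$-hard to tell size $|\Sigma|$ from $|\Sigma|^{\delta 2^k}$ clauses, and we derive the optimal bound for CNF minimization.

Section 7 discusses earlier work and Section 8 concludes. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Propositional Logic

A *world* is a truth assignment. The size $|\Sigma|$ of a CNF or DNF formula is its number of literal occurrences; inputs have size at least 2. Logarithms are in base 2.

For $V\subseteq Var(\Sigma)$, the formula $ForgetVar(\Sigma,V)$ is the disjunction of the $2^{|V|}$ formulas obtained by instantiating $V$ in $\Sigma$. Conversely, let $\Phi_1,\dots,\Phi_{2^k}$ be CNF formulas, and let $k$ new variables $V$ encode an index. Then

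$$Sel(\Phi_1,\dots,\Phi_{2^k})=\bigwedge_i\big((V=i)\Rightarrow\Phi_i\big)$$

is written in CNF by adding $k$ literals to each clause. Forgetting $V$ in it gives $\bigvee_i\Phi_i$.

A *DNNF* is a circuit with binary $\wedge$ and $\vee$ gates, whose leaves are literals or constants, such that no variable occurs below both children of an $\wedge$ gate. Its size is its number of nodes. Consistency with a term, entailment of a clause and forgetting are tractable on DNNF (Darwiche, 2001). A disjunction of ordered binary decision diagrams (OBDDs) translates into a DNNF of linear size. If the diagrams share their variable order, it translates into a *structured* DNNF of polynomial size (Pipatsrisawat & Darwiche, 2008).

For a language $\mathcal L$, we write $size_{\mathcal L}(\Sigma,V)$ for the least size of a member of $\mathcal L$ equivalent to $ForgetVar(\Sigma,V)$.

### 2.2 Computational Complexity

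We reduce from the $\Sigma_2^p$-complete problem of evaluating a sentence

$$\psi=\exists a\,\forall b\ \varphi(a,b),\qquad a\in\{0,1\}^n,\quad 1\le n<|\psi|.$$

A string $a$ with $\forall b\,\varphi(a,b)$ is a *witness*. We use three published facts.

- Models of a satisfiable circuit can be sampled uniformly in expected polynomial time with an NP oracle (Bellare, Goldreich, & Petrank, 2000).
- A function with a circuit of size $s$ can be learned exactly from equivalence queries, with an NP oracle, in expected time polynomial in $s$ and the number of variables. The hypotheses are circuits (Bshouty, Cleve, Gavaldà, Kannan, & Tamon, 1996).
- If $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$, then the polynomial hierarchy collapses to $\mathsf{BPP}^{\mathsf{NP}}$ (Zachos, 1988, relativized to SAT).

Throughout, $\delta>0$ is a sufficiently small absolute constant and $K$ is a sufficiently large one.

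## 3. What a SAT Oracle Can Find

**Definition 1 (output-sensitive forgetting)** *An algorithm for forgetting into $\mathcal L$ is* output-sensitive *if it always returns a member of $\mathcal L$ equivalent to $ForgetVar(\Sigma,V)$, in expected time polynomial in $|\Sigma|+size_{\mathcal L}(\Sigma,V)$. It may use randomness and an NP oracle.*

Compiling $\Sigma$ first and forgetting afterwards is not output-sensitive.

**Example 1** *Let $\Phi$ be a CNF formula that has only exponential-size DNNFs. Apply $Sel$ to $\Phi$ and to the negations of its clauses. The resulting formula has only exponential-size DNNFs, although forgetting the selector variables leaves* true.

A SAT oracle detects this particular collapse. When $V$ has bounded size, it detects all of them.

**Proposition 1** *Let $s=size_{\rm DNNF}(\Sigma,V)$. Given a CNF formula $\Sigma$ and $V$, a randomized algorithm with an NP oracle finds a DNNF of size $O(|Var(\Sigma)|\cdot s)$ for $ForgetVar(\Sigma,V)$, in expected time polynomial in $|\Sigma|^{2^{|V|}}+s$.*

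The key is that "this DNNF entails that CNF formula" can be checked in polynomial time. Forgetting more variables destroys the CNF form, and this check with it.

A positive result survives if we ask less of the output. A *consistency circuit* for a formula is an arbitrary circuit that reads a term and tells whether it is consistent with the formula. Such a circuit still answers clausal queries and supports further forgetting.

**Proposition 2** *Given a CNF formula $\Sigma$ and $V$ with $|V|\le\log|\Sigma|$, a randomized algorithm with an NP oracle finds a consistency circuit for $ForgetVar(\Sigma,V)$ in expected time polynomial in $|\Sigma|+size_{\rm DNNF}(\Sigma,V)$.*

Both propositions are short applications of known learning techniques. We include them because they locate the obstacle studied below.

## 4. Hiding a Witness in an Implicant

Fix $\psi$ and two positive integers $r$ and $t$. Put $\ell=2rn+1$, let $q$ be the least prime with $q\ge n\ell$, and put $m=nq$.

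A *position* is a pair $(j,\alpha)\in\{1,\dots,n\}\times\mathbb F_q$, so there are $m$ positions. A *cell* at that position is a triple $(j,\alpha,\beta)$ with $\beta\in\mathbb F_q$. A binary string $p$ of length $j$ is read as the polynomial $\sum_i p_iX^{i-1}$, and its *graph* is the set of the $q$ cells $(j,\alpha,p(\alpha))$. For $a\in\{0,1\}^n$, let $I_a$ be the union of the graphs of the nonempty prefixes of $a$. It has one cell at each position.

Given a set $E$ of cells, we search for the strings $a$ with $I_a\subseteq E$ as follows. The list $L_0$ contains the empty string. The list $L_j$ contains the one-bit extensions of members of $L_{j-1}$ whose graphs lie in $E$. The search fails if some list reaches size $\ell$. Otherwise $L_n=\{a\mid I_a\subseteq E\}$.

Call $E$ *refuted* if the search succeeds and $L_n$ contains no witness. This is an NP property: one guesses a falsifying $b$ for each member of $L_n$. By the Cook–Levin theorem we can build a 3-CNF formula $\Gamma(e,w)$, with one variable $e_c$ per cell, such that $\exists w\,\Gamma(e,w)$ holds if and only if $\{c\mid e_c=0\}$ is refuted.

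**Definition 2 (core formulas)** *For $1\le h\le t$, the $h$-th* copy *consists of a* flag *$g_h$ and new variables $e^h,w^h$. For each cell $c$, the* chain *of $c$ consists of variables $x_{c,1},\dots,x_{c,t}$, the last of which is its* head. *The CNF formula $\Theta$ has the following clauses, for all $h$ and $c$:*

- *(A) $g_h\Rightarrow C$, for each clause $C$ of $\Gamma(e^h,w^h)$;*
- *(B) $g_h\wedge e^h_c\Rightarrow x_{c,t}$;*
- *(C) $x_{c,h}\Rightarrow x_{c,h-1}\vee g_h$, where $x_{c,0}$ stands for* false.

*We put*

$$f=\neg\Theta\vee\bigwedge_{h=1}^t\neg g_h,\qquad\qquad f_a=\neg\Theta\vee\bigwedge_{c\in I_a}\neg x_{c,t}.$$

The formula $\Theta$ is built in time polynomial in $|\psi|$, $r$ and $t$. Each clause has at most four literals, and meets at most one copy and at most one chain. The all-zero world satisfies $f$.

**Proposition 3**

1. *$f\models f_a$ for every $a$. Each world satisfies $f_a\wedge\neg f$ for fewer than $\ell$ strings $a$.*
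2. *If $a$ is a witness, then $f\equiv f_a$.*
3. *Suppose $\psi$ is false. If a set $U$ of variables meets at most $rm$ chains and is disjoint from some copy, then some countermodel of $f$ gives the value 0 to all of $U$.*

A witness thus lets us replace the term that inspects every flag by a term that inspects one head per position. We will encode the variables so that the first term is very expensive to represent and the second is cheap.

## 5. Forgetting into DNNF

### 5.1 Definitions and Properties

Suppose the variables are partitioned into *regions*. A *rectangle* with *side* $A$ is a set $Q$ of worlds closed under mixing: if $z,z'\in Q$, then the world that agrees with $z$ on $A$ and with $z'$ elsewhere is in $Q$. It is *balanced* if $A$ contains between one third and two thirds of **every** region.

**Proposition 4** *Suppose there are $B$ regions, each with at least $54\ln(4B)$ variables. The models of a DNNF of size $S$ form a union of at most $S^{54B\ln(4B)}$ balanced rectangles.*

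Now take $r=1$ and $t=2$. Two variables of $\Theta$ *conflict* if they lie in different copies, or in the chains of different cells at the same position. A set of variables is *compatible* if no two of its members conflict. Every clause of $\Theta$ is compatible, and so is the set of heads of $I_a$. The flags $g_1$ and $g_2$ conflict.

Let $B$ be the number of conflicting pairs, $M=\max(B,|\Theta|,|\psi|,10^4)$, $\kappa=M^3$ and $L=6144\kappa$.

**Definition 3 (grid encoding)** *Each conflicting pair receives an $L\times L$ grid of new variables. One member of the pair* owns *the horizontal edges and the other owns the vertical edges. An edge is* violated *if both its ends are true. A variable of $\Theta$* decodes *to 1 if it owns a violated edge in some grid, and to 0 otherwise. The functions $F$ and $F_a$ apply $f$ and $f_a$ to the decoded values.*

A small DNNF can scan a grid by rows or by columns. It cannot check both directions.

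**Proposition 5** *Every $F_a$ is a disjunction of OBDDs of total size $M^{O(1)}$. If $\psi$ is false, every DNNF for $F$ has size at least $2^M$.*

### 5.2 Complexity Results

**Proposition 6 (main result)** *From $\psi$ one can compute in polynomial time a CNF formula $\Sigma$ and a set $V$ with $|V|\le\log|\Sigma|$ such that:*

- *if $\psi$ is true, then $size_{\rm DNNF}(\Sigma,V)\le|\Sigma|$;*
- *if $\psi$ is false, then $size_{\rm DNNF}(\Sigma,V)\ge2^{|\Sigma|^\delta}$.*

For such $V$ one can guess a DNNF and verify it with one oracle call. Deciding whether $size_{\rm DNNF}(\Sigma,V)\le|\Sigma|$ is therefore $\Sigma_2^p$-complete. The threshold $|\Sigma|$ is obtained by padding; the substance is the gap between polynomial and exponential size.

The small DNNF in Proposition 6 uses several variable orders. A different encoding avoids this, at the price of forgetting more variables.

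**Proposition 7 (one variable order)** *From $\psi$ one can compute in polynomial time the Tseitin encoding $\Sigma$ of a circuit, with gate variables $V$, such that:*

- *if $\psi$ is true, then $ForgetVar(\Sigma,V)$ is equivalent to a disjunction of OBDDs with a common order and total size at most $|\Sigma|$;*
- *if $\psi$ is false, then $size_{\rm DNNF}(\Sigma,V)\ge2^{|\Sigma|^\delta}$.*

## 6. Forgetting into CNF

### 6.1 Definitions and Properties

We work with DNF and negate at the end. Let $t$ be arbitrary, and put

$$P=|\psi|\,t,\qquad d=\lceil\log P\rceil+1,\qquad r=(d-1)t.$$

**Definition 4 (block encoding)** *Each head $x_{c,t}$ receives a block of $m+1$ bits $z_{c,0},\dots,z_{c,m}$ and decodes to $z_{c,0}\wedge z_{c,1}$. The block is* legal *if at most one of its bits is 1, or all of them are. Every other variable of $\Theta$ receives $d$ bits and decodes to their parity. The function $H$ (resp. $H_a$) is true if some block is illegal or the decoded values satisfy $f$ (resp. $f_a$).*

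Any $m$ legal blocks that decode to 0 have a zero at a common index, so $m+1$ terms suffice to inspect $m$ heads. Inspecting $rm$ heads takes exponentially many terms in $r$.

**Proposition 8** *Every $H_a$ has a DNF of size at most $P^K$. If $\psi$ is false, every DNF for $H$ has at least $2^r\ge P^t$ terms.*

### 6.2 Complexity Results

**Proposition 9** *From $\psi$ and $k\ge1$ one can compute, in time polynomial in $|\psi|+2^k$, a CNF formula $\Sigma$ and a set $V$ of $k$ variables such that:*

- *if $\psi$ is true, then $size_{\rm CNF}(\Sigma,V)\le|\Sigma|$;*
- *if $\psi$ is false, then every CNF for $ForgetVar(\Sigma,V)$ has at least $|\Sigma|^{\delta2^k}$ clauses.*

*Moreover, Proposition 6 holds with CNF, and with DNF, in place of DNNF.*

Distributing the $2^k$ instantiations of $\Sigma$ gives at most $|\Sigma|^{2^k}$ clauses. The gap is thus the largest possible up to the value of $\delta$.

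**Proposition 10 (two-level minimization)** *For every $\varepsilon\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish CNF formulas of size $N$ that have an equivalent CNF of size at most $N^\varepsilon$ from those whose equivalent CNFs all have at least $N^{1-\varepsilon}$ clauses.*

Returning the input achieves ratio $N$, so the exponent cannot be improved.

### 6.3 Discussion

**Corollary 1** *Unless the polynomial hierarchy collapses to $\mathsf{BPP}^{\mathsf{NP}}$, there is no output-sensitive algorithm for forgetting at most $\log|\Sigma|$ variables into DNNF, CNF or DNF, nor for forgetting gate variables into structured DNNF.*

This covers every procedure assembled from polynomial-time steps and SAT calls, including independence tests, simplification and the search for an elimination order. Proposition 1 shows that, for DNNF, forgetting is responsible for the obstacle. Proposition 2 shows that the form required of the output is responsible as well: with few forgotten variables, a small structure answering the same clausal queries can be found.

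## 7. Other Related Work and Further Extensions

### 7.1 Other Related Work

**Size after forgetting.** Liberatore (2020) proved that deciding whether the result fits a given CNF size is $\mathsf D_2^p$-hard and in $\Sigma_3^p$. That result concerns an exact threshold and arbitrary $V$. Oztok and Darwiche (2017) use forgetting of auxiliary variables to obtain DNNFs that are exponentially smaller than deterministic ones. We know of no earlier second-level hardness result for DNNF size when the result of forgetting is given by a small circuit.

**Minimization.** Umans (2001) proved DNF minimization $\Sigma_2^p$-complete. He also proved hardness of approximation within $N^\gamma$ for a fixed $\gamma<1$, amplifying gaps in implicant length by means of dispersers (Umans, 1999; Ta-Shma, Umans, & Zuckerman, 2007). Section 4 follows that idea, using a list-recoverable code. Our encodings then turn a gap in implicant length into an exponential gap in representation size. For unrestricted formulas, see Buchfuhrer and Umans (2011) and Jaakkola (2026). Large NP-hardness gaps are known for fitting a DNF to a list of examples (Alekhnovich, Braverman, Feldman, Klivans, & Pitassi, 2008).

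**Lower bound techniques.** For a single region, rectangle covers of DNNFs are due to Bova, Capelli, Mengel and Slivovsky (2016). Proposition 4 iterates their argument. Opposing rows to columns is a classical device for decision diagrams (Wegener, 2000), and parity substitution is standard. The proof of Proposition 7 uses the matrices of Alon, Goldreich, Håstad and Peralta (1992) and the density argument of Göös, Lovett, Meka, Watson and Zuckerman (2016).

### 7.2 Extending Our Results

For procedures that only test worlds and refine candidates from counterexamples, no complexity assumption is needed. A *membership query* asks for the value of an unknown formula in a world. An *equivalence query* proposes a formula and receives "yes" or a counterexample.

**Proposition 11** *Let $\mathcal L$ be DNNF, DNF or CNF. For infinitely many $N$, a deterministic procedure that obtains the answer "yes" for every unknown member of $\mathcal L$ of size at most $N$ over $N$ variables, using membership queries and equivalence queries from $\mathcal L$, must in the worst case make $2^{N^\delta}$ queries or propose a formula of size at least $2^{N^\delta}$.*

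The DNF case of this question goes back to Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins (1996). Hellerstein and Raghavan (2005) proved lower bounds for proposals only slightly larger than the unknown formula.

## 8. Concluding Remarks

The table collects our bounds, with $N=|\Sigma|$.

| Target | Forgotten variables | Result |
|---|---|---|
| DNNF | boundedly many | output-sensitive algorithm |
| consistency circuit | at most $\log N$ | expected time polynomial in $N+size_{\rm DNNF}$, with an NP oracle |
| DNNF, CNF, DNF | at most $\log N$ | $N$ versus $2^{N^\delta}$ is $\Sigma_2^p$-hard |
| structured DNNF | gate variables | $N^{O(1)}$ versus $2^{N^\delta}$ is $\Sigma_2^p$-hard |
| CNF | $k$ | $N$ versus $N^{\delta2^k}$ is $\Sigma_2^p$-hard |
| CNF | none | $N^\varepsilon$ versus $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard |

These are worst-case statements, and we have not optimized $\delta$. Our small DNNFs have overlapping disjuncts, so we leave open whether forgetting into *deterministic* DNNF can be output-sensitive.

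## Appendix A: Proofs

**Proof of Proposition 1.** Distribute the instantiations of $\Sigma$ to obtain a CNF formula $\Phi\equiv ForgetVar(\Sigma,V)$ with at most $|\Sigma|^{2^{|V|}}$ clauses. Let $\nu=|Var(\Sigma)\setminus V|$.

A *trial* has a size bound $\sigma$. Choose $p=O(\sigma\log(\sigma+\nu+1))$ such that $2^p$ is at least $2(\nu+1)$ times the number of DNNFs of size at most $\sigma$. Start with $\Psi=\mathit{false}$, and return $\Psi$ as soon as $\Phi\wedge\neg\Psi$ is unsatisfiable. Until then, perform at most $\nu+1$ rounds of the following.

1. Sample $p$ independent uniform models of $\Phi\wedge\neg\Psi$.
2. Find a DNNF $D$ of size at most $\sigma$ that entails $\Phi$ and is true on all samples. This is an NP search problem.
3. If there is none, double $\sigma$ and start a new trial. Otherwise replace $\Psi$ by $\Psi\vee D$.

If the rounds run out, repeat the trial. The first trial has $\sigma=1$.

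A returned $\Psi$ is equivalent to $\Phi$. Doubling occurs only when $\sigma<s$, so $\sigma<2s$ throughout and the size bound follows. A fixed DNNF that covers less than half of the remaining models is true on all samples with probability at most $2^{-p}$. Hence, with probability at least $1/2$, every completed round of a trial removes at least half of the remaining models. After $\nu+1$ such rounds none remains. So each value of $\sigma$ takes at most two trials in expectation. ◇

**Proof of Proposition 2.** Evaluating a DNNF with each literal replaced by "the term does not contradict this literal" gives a consistency circuit of linear size. By the theorem of Bshouty et al., it suffices to answer equivalence queries.

By induction on the number of unassigned variables, a circuit $C$ is correct if and only if two conditions hold. First, it agrees with $ForgetVar(\Sigma,V)$ on complete terms. Second, $C(\gamma)=C(\gamma\wedge x)\vee C(\gamma\wedge\neg x)$ for every term $\gamma$ and every variable $x$ unassigned in $\gamma$.

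Since $|V|\le\log|\Sigma|$, the oracle can find a violation if there is one. It involves at most three terms, and $C$ errs on one of them. Three satisfiability tests on $\Sigma$ tell which. ◇

**Proof of Proposition 3.** If $\Theta$ holds and all flags are 0, clauses (C) force all chain variables to 0. Hence $f\models f_a$.

Consider a countermodel of $f$. It satisfies $\Theta$ and some flag. Let $g_h$ be its first true flag and put $E=\{c\mid e_c^h=0\}$. By (A), $E$ is refuted. If this world satisfies $f_a$, the heads of $I_a$ are 0, so $I_a\subseteq E$ by (B). Thus $a$ belongs to the list $L_n$ of $E$, which has fewer than $\ell$ members and contains no witness. This proves (1) and (2).

For (3), let $E$ be the set of cells whose chains meet $U$, so $|E|\le rm=rnq$. The graphs of two distinct strings of equal length share fewer than $n$ cells. Therefore $\ell$ such graphs cover at least

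$$\ell q-n\ell^2/2\ \ge\ \ell q/2\ >\ rnq$$

cells. So the search on $E$ succeeds, and $E$ is refuted because there is no witness.

Let copy $h$ be disjoint from $U$. Set $g_h=1$, set $e^h_c=1$ exactly for $c\notin E$, and choose $w^h$ satisfying $\Gamma$. Set $x_{c,j}=1$ exactly when $c\notin E$ and $j\ge h$. Set all other copies to 0. This world satisfies (A), (B) and (C), falsifies $f$, and is 0 on $U$. ◇

**Proof of Proposition 4.** Give each variable the reciprocal of the size of its region as its weight. The total weight is $B$. Put $\theta=1/(18\ln(4B))$, so each variable weighs at most $\theta/3$.

*Claim.* Let $D$ be a DNNF of size at most $S$ over a set $X$ of weight $W>\theta$. Then $D$ is equivalent to a disjunction of at most $S$ conjunctions $D'\wedge D''$. In each of them, $D'$ and $D''$ are DNNFs of size at most $S$ over the two parts of a partition of $X$, and each part weighs at least $W/3$.

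We show by induction that one more conjunction than the number of internal gates suffices. If $Var(D)$ weighs at most $2W/3$, add variables to it, if necessary, until its weight lies in $[W/3,2W/3]$, and take $D\wedge\mathit{true}$.

Otherwise, descend from the root to the heavier child until reaching a node $v$ whose variables weigh at most $2W/3$. They weigh more than $W/3$, so $v$ is an internal gate. Say that a node is *above* $v$ if it is $v$ or an ancestor of $v$. For such nodes $u$ define $C_u$ as follows.

- $C_v=\mathit{true}$.
- For any other $\vee$ gate, $C_u$ is the disjunction of the $C_{u'}$ over its children $u'$ above $v$.
- For any other gate $u=u'\wedge u''$, decomposability implies that exactly one child, say $u'$, is above $v$. Put $C_u=C_{u'}\wedge u''$.

Then $C_{root}$ is a DNNF of size at most $S$ that avoids $Var(v)$. Induction along the circuit gives

$$D\equiv(v\wedge C_{root})\vee D[v\leftarrow\mathit{false}].$$

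The last circuit has fewer internal gates. This proves the claim.

Apply the claim repeatedly to factors whose variable sets weigh more than $\theta$. Every part weighs at least $\theta/3$, so at most $3B/\theta$ splits lead to any final conjunction. We obtain at most $S^{3B/\theta}$ conjunctions, each over a partition of the variables into parts of weight at most $\theta$.

Fix one conjunction and put each of its parts into $A$ independently with probability $1/2$. Its models form a rectangle with side $A$. The contributions of the parts to a given region sum to 1, and their squares sum to at most $\theta$. By Hoeffding's inequality, that region is unbalanced with probability at most $2e^{-1/(18\theta)}=1/(2B)$. Hence some choice of $A$ balances all regions. ◇

**Proof of Proposition 5.** *Upper bound.* The formula $f_a$ is a disjunction of at most $|\Theta|+1$ terms over compatible sets. The edges owned by one variable form disjoint paths, so an OBDD of constant width computes its decoded value by scanning them. Distinct members of a compatible set use disjoint grids. Concatenating their diagrams gives an OBDD of size $O(BL^2)$ for each term.

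*Lower bound.* Suppose that $\psi$ is false and that $F$ has a DNNF of size less than $2^M$. Let $\mathcal I$ be the set of worlds that violate no edge. They decode to the all-zero world, so they satisfy $F$. Apply Proposition 4 with the grids as regions. Some balanced rectangle $Q$ of models of $F$, with side $A$, contains a fraction at least $2^{-\Delta}$ of $\mathcal I$, where $\Delta=54M^2\ln(4M)$. Since $M\ge10^4$,

$$\Delta+\log B+2\le\kappa/4. \tag{$*$}$$

We find a countermodel of $F$ in $Q$.

*Step 1: choosing the decoded world.* Call a row or column *mixed* if it meets both $A$ and its complement. Each grid has at least $L/4$ mixed rows or at least $L/4$ mixed columns. Otherwise some column is unmixed. It meets every unmixed row, so all those rows lie on one side. They fill more than three quarters of the grid, contradicting balance.

In each grid choose a direction with at least $L/4$ mixed lines, and say that the grid *frees* the owner of that direction. The set $U$ of variables freed by no grid is compatible. It therefore meets at most $m$ chains and at most one of the two copies. By Proposition 3(3), $f$ has a countermodel $y$ that is 0 on $U$.

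*Step 2: choosing edges.* For each variable $u$ with $y_u=1$, select a grid that frees $u$. These grids are distinct. In the grid of $u$, take $L/12$ mixed lines in the direction owned by $u$, with indices congruent modulo 3. In each of them *mark* an edge with exactly one end in $A$.

The *neighbourhood* of a marked edge consists of its ends and their grid neighbours. It has at most eight vertices, and different neighbourhoods are disjoint. In a world of $\mathcal I$, a marked edge is *active* if exactly one vertex of its neighbourhood is true and that vertex is one of its ends. It has *type 1* if that end is in $A$, and *type 2* otherwise.

Choose a world uniformly from $\mathcal I$. Whatever the values outside a neighbourhood, both active patterns are allowed, so each has conditional probability at least $2^{-8}$. In a selected grid, the number of active edges of a given type thus dominates a binomial variable of mean $2^{-8}L/12=2\kappa$. By the Chernoff bound, it is below $\kappa$ with probability at most $e^{-\kappa/4}$.

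Call a world *typical* if every selected grid has at least $\kappa$ active edges of each type. By $(*)$, the atypical fraction of $\mathcal I$ is at most $2Be^{-\kappa/4}\le2^{-\Delta-1}$. So the typical worlds in $Q$ make up a fraction at least $2^{-\Delta-1}$ of $\mathcal I$.

*Step 3: mixing.* Changing the type of an active edge keeps the world in $\mathcal I$ and does not change which edges are active. Call two typical worlds equivalent if they differ only in the types of active edges, and have the same number of type 1 edges in each grid. An equivalence class is a product over the selected grids, and each factor has at least $\binom{2\kappa}{\kappa}\ge2^\kappa$ elements.

In some class, $Q$ has density at least $2^{-\Delta-1}$. Fix $z\in Q$ in that class. The fraction of the class that coincides with $z$ on some selected grid is at most $B2^{-\kappa}<2^{-\Delta-1}$. Hence the class contains some $z'\in Q$ that differs from $z$ on every selected grid.

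Let $z^*\in Q$ agree with $z$ on $A$ and with $z'$ elsewhere. Since the counts agree, every selected grid has an edge of type 1 in $z$ and type 2 in $z'$. This edge is violated in $z^*$. An unmarked edge has at most one end on which $z$ and $z'$ differ. Its values in $z^*$ are therefore those in $z$ or those in $z'$, and it is not violated. So $z^*$ decodes to $y$, and $F(z^*)=0$. This is a contradiction. ◇

**Proof of Proposition 6.** For $t=2$, the formula $f$ is a DNF whose terms have at most four literals. Under the grid encoding, a negative literal becomes a 2-CNF formula, and a positive literal becomes a disjunction of $M^{O(1)}$ terms. Distributing within each term expresses $F$ as a disjunction of $M^{O(1)}$ nonempty CNF formulas of size $M^{O(1)}$.

Repeat one of these formulas until their number is a power of two, and let $\Sigma$ be their $Sel$ formula, with selector variables $V$. Then $ForgetVar(\Sigma,V)\equiv F$ and $2^{|V|}\le|\Sigma|$. Repeat clauses until $M^K\le|\Sigma|\le2M^K$, where $M^K$ also bounds the DNNF size of every $F_a$.

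If $a$ is a witness, then $F\equiv F_a$ by Proposition 3(2). If there is no witness, Proposition 5 gives the lower bound $2^M\ge2^{|\Sigma|^\delta}$. ◇

**Proof of Proposition 7.** Let $M$ be the maximum of $|\psi|$ and a large constant. Take $r=M^2$ and $t=rm+1$. Let $Y$ be the set of variables of $\Theta$, and put $d=2\lceil\log(2|Y|)\rceil$. For $s\in\mathbb F_2^{2d}$ define $G(s)=\sum_{i\le d}s_is_{d+i}$.

*The encoding.* Divide $Y$ into $B=m+1$ groups: the heads at each position, and all remaining variables. Let $\mathbb K$ be the smallest field of characteristic 2 with at least $72d|Y|$ elements. Each group $Y_i$ receives a region of $|\mathbb K|^2$ bits, indexed by pairs $(\xi,\eta)\in\mathbb K^2$. On these bits we define $\rho=2d|Y_i|$ linear forms over $\mathbb F_2$, with coefficients $\mathrm{Tr}(\xi^j\eta)$ for $0\le j<\rho$.

Any third of the columns of this matrix has rank at least $\rho-1$. Otherwise there are distinct nonzero polynomials $p,p'\in\mathbb F_2[X]$ of degree less than $\rho$ such that $\mathrm{Tr}(p(\xi)\eta)=\mathrm{Tr}(p'(\xi)\eta)=0$ on all those columns. With fewer than $3\rho$ exceptions $\xi$, the values $p(\xi)$ and $p'(\xi)$ are nonzero and distinct. Both traces then vanish for exactly a quarter of the $\eta$. The fraction of such columns is thus below $1/4+3\rho/|\mathbb K|\le1/3$, a contradiction.

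Give each $v\in Y$ its own $2d$ forms from its group. Together the forms define a linear map $z\mapsto Tz\in(\mathbb F_2^{2d})^Y$. Decode $v$ as $G((Tz)_v)$, and let $F'$ apply $f$ to the decoded values. It has a circuit of size $M^{O(1)}$. Let $\Sigma$ be the Tseitin encoding of such a circuit, with the output asserted, padded so that $M^K\le|\Sigma|\le2M^K$.

*If $\psi$ is true,* then $f\equiv f_a$ for some $a$. Order the bits region by region. A negated clause of $\Theta$ depends on at most $8d$ linear forms, so it has an OBDD of width $2^{8d}=M^{O(1)}$ in this order. The last term of $f_a$ involves at most one variable per region, so it has an OBDD of width at most $2^{2d}+1$ in the same order.

*If $\psi$ is false,* suppose that $F'$ has a DNNF of size less than $2^M$. All worlds of $\ker T$ satisfy $F'$. By Proposition 4, some balanced rectangle $Q$ of models, with side $A$, contains a fraction at least $2^{-\Delta}$ of $\ker T$, where $\Delta=54BM\ln(4B)$.

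Write $Tz=T_Az_A+T_{\bar A}z_{\bar A}$. The linear map $z\mapsto T_Az_A$ sends $\ker T$ onto $\mathrm{im}\,T_A\cap\mathrm{im}\,T_{\bar A}$, which has codimension at most $2B$. The image $\mathcal D$ of $Q\cap\ker T$ therefore has density at least $2^{-\Delta-2B}$ in $(\mathbb F_2^{2d})^Y$. For all $u,u'\in\mathcal D$, mixing gives a world $z^*\in Q$ with $Tz^*=u+u'$.

Let $u$ be uniform in $\mathcal D$. Choose a maximal set $U\subseteq Y$ such that $\Pr[u_U=\alpha]\ge2^{-3d|U|/2}$ for some $\alpha$. This probability is at most $2^{\Delta+2B-2d|U|}$. Hence

$$|U|\le\Delta+2B\le rm,$$

where the last inequality holds for large $M$ because $B\le2m$ and $m=M^{O(1)}$. Since $t>rm$, Proposition 3(3) gives a countermodel $y$ of $f$ that is 0 on $U$.

Now draw $u$ and $u'$ independently from $\mathcal D$, each conditioned on the value $\alpha$ on $U$. For nonempty $J\subseteq Y\setminus U$, maximality shows that every value of $u_J$ has probability below $2^{-3d|J|/2}$. The matrix with entries $(-1)^{\sum_{v\in J}G(s_v+s'_v)}$ is a Hadamard matrix of order $2^{2d|J|}$, so its norm is $2^{d|J|}$. Therefore

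$$\Big|\,\mathbb E\,(-1)^{\sum_{v\in J}G(u_v+u'_v)}\Big|\le2^{-d|J|/2}\le(2|Y|)^{-|J|}.$$

Over all nonempty $J$, these bounds sum to at most $e^{1/2}-1<1$. By Fourier inversion, every pattern of decoded values on $Y\setminus U$ has positive probability. On $U$ the decoded values are $G(0)=0$. Some world of $Q$ thus decodes to $y$, a contradiction. ◇

**Proof of Proposition 8.** *Upper bound.* A block is illegal if and only if three of its bits have the values $1,1,0$. The decoded truth value of a clause of $\Theta$ depends on at most $4d$ bits. So the condition "some block is illegal or the decoded values falsify $\Theta$" has a DNF $\mathit{Bad}$, computable in time $P^{O(1)}$. We claim that

$$H_a\equiv\mathit{Bad}\vee\bigvee_{i=0}^m\ \bigwedge_{c\in I_a}\neg z_{c,i}.$$

Indeed, a legal block that contains a zero decodes to 0. Conversely, $m$ legal blocks that decode to 0 contain at most $m$ ones, so some index is zero in all of them.

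*Lower bound.* Define a distribution $\mu$ as follows. Independently, give each head a uniformly random block with exactly one 1, and each other variable a uniformly random string of even parity. Every world in the support of $\mu$ satisfies $H$.

Let $\tau$ be an implicant of $H$ with $\mu(\tau)>0$. Say that $\tau$ *pins* a head if it contains a negative literal from its block. It pins any other variable if it mentions all $d$ of its bits. Let $U$ be the set of pinned variables.

Suppose $U$ meets at most $rm$ chains and is disjoint from some copy. Take the countermodel $y$ of Proposition 3(3), and start from a world in the support of $\mu$ that satisfies $\tau$. For each head that is true in $y$, set its block to all ones. For each other variable that is true in $y$, flip one of its bits that $\tau$ does not mention. The new world still satisfies $\tau$, has legal blocks and decodes to $y$. This contradicts $\tau\models H$.

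So $U$ meets more than $rm$ chains, or it meets all $t$ copies. A pinned head contributes a factor of at most $m/(m+1)$ to $\mu(\tau)$. Any other pinned variable contributes at most $2^{-(d-1)}\le m/(m+1)$. In the first case $\mu(\tau)\le(1+1/m)^{-rm}\le2^{-r}$. In the second, $\mu(\tau)\le2^{-(d-1)t}=2^{-r}$. At least $2^r$ terms are therefore needed to cover the support of $\mu$. ◇

**Proof of Proposition 9.** Take $t=2^k$. Let $G_h$ be a CNF formula with $2^{d-1}$ clauses saying that the bits of $g_h$ have odd parity. Then

$$\neg H\equiv\neg\mathit{Bad}\wedge(G_1\vee\dots\vee G_t).$$

Let $\Sigma=\neg\mathit{Bad}\wedge Sel(G_1,\dots,G_t)$, with clauses repeated so that $P^K\le|\Sigma|\le P^{K+1}$. Forgetting the $k$ selector variables gives $\neg H$. If $\psi$ is true, Propositions 3(2) and 8 give a CNF of size at most $P^K$. If it is false, at least $P^t\ge|\Sigma|^{t/(K+1)}$ clauses are needed.

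For the last assertion, take the least $k$ with $t=2^k\ge|\psi|$. Then $t\le|\Sigma|\le t^{O(1)}$ and the lower bound is at least $2^t$, which settles CNF. For DNF, note that $H$ is the disjunction of the terms of $\mathit{Bad}$ and of one CNF formula of polynomial size, which says that all flags have even parity. Apply $Sel$ and pad as in the proof of Proposition 6. ◇

**Proof of Proposition 10.** Fix a constant $t\ge K/\varepsilon$ and put $W=2^r$. Then $P^t\le W\le(2P)^t$. The function $G_1\vee\dots\vee G_t$ has a CNF with $W$ clauses of length $dt$, one for each of its countermodels. Conjoining $\neg\mathit{Bad}$ gives, in polynomial time, a CNF for $\neg H$ whose size $N$ satisfies $W\le N\le(dt+1)W$.

If $\psi$ is true, there is an equivalent CNF of size at most $P^K\le N^\varepsilon$. If it is false, $W$ clauses are needed. Since $dt=O(\log W)$, we have $W\ge N^{1-\varepsilon}$ once $\psi$ is padded to a sufficiently large constant size. ◇

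**Proof of Corollary 1.** Run the supposed algorithm on the instance given by Proposition 6, 7 or 9. If $\psi$ is true, its expected time is bounded by a fixed polynomial $p(|\Sigma|)$. It therefore stops within $3p(|\Sigma|)$ steps with probability at least $2/3$. If $\psi$ is false and large enough, it cannot write its output within that time. Hence $\Sigma_2^p\subseteq\mathsf{BPP}^{\mathsf{NP}}$. ◇

**Proof of Proposition 11.** Take $\varphi=\mathit{false}$ with $n$ existential variables. By Proposition 5, all $F_a$ have DNNFs of size at most some $N=n^{O(1)}$, which also bounds the number of variables, while $F$ needs size at least $2^n$.

Answer membership queries according to $F$. Answer a proposal of size below $2^n$ with a world where it differs from $F$. By Proposition 3(1), each answer is incorrect for fewer than $\ell$ of the $2^n$ choices of $a$. So after at most $2^n/\ell$ queries, some $F_a$ is consistent with all answers, and no answer has been "yes".

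For DNF, use $H$ and $H_a$ with $t=n$. For CNF, use their negations. ◇

## Appendix B: Glossary

| Notation | Meaning | Place |
|---|---|---|
| $Sel$ | selection among CNF formulas | Section 2.1 |
| $size_{\mathcal L}(\Sigma,V)$ | least size of the result in $\mathcal L$ | Section 2.1 |
| $m$, $\ell$, $I_a$ | number of positions, list bound, cells of $a$ | Section 4 |
| $\Theta$, $f$, $f_a$ | core formulas | Definition 2 |
| $F$, $F_a$ | grid encodings | Definition 3 |
| $H$, $H_a$ | block encodings | Definition 4 |
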